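\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Learning on convex bodies from \\ a logarithmic number of random queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a polynomial of degree at most $d$ which is bounded by $1$ on an arbitrary convex body in $\R^n$ can be learned with squared $L_2$-error $\e$ from $O_d(\e^{-1}\log n+\e^{-d})$ random queries, under any log-concave measure on the body. Both terms are optimal. We also show that $O_\e(\log n)$ queries suffice for all $1$-Lipschitz functions on the unit ball of any $n$-dimensional normed space.
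\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^n$, $n\geq2$, be a convex body and let $\mu$ be a probability measure with support $K$ and log-concave density, such as the normalized volume of $K$. Denote by $\|\cdot\|$ the norm with unit ball $B=K-K$ and consider the classes
\begin{align*}
\ms{P}_d(K)&=\{f:K\to[-1,1]:\ f \text{ is a polynomial of degree at most } d\},\\
\ms{L}(K)&=\{f:K\to[-1,1]:\ |f(x)-f(y)|\leq\|x-y\| \text{ for all } x,y\in K\}.
\end{align*}
Both definitions are affinely invariant.

\subsection{Learning functions on convex bodies}
A learner who knows $\mu$ receives the values of an unknown function $f$ at $N$ independent points of law $\mu$. A class is \emph{learned with accuracy $\e$ and confidence $1-\delta$} if, for every $f$ in the class, the output $h$ satisfies $\|h-f\|_{L_2(\mu)}^2<\e$ with probability at least $1-\delta$. We are concerned only with the number $N$ of these random queries, and not with running time.

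Eskenazis and Ivanisvili \cite{EI22} discovered that bounded polynomials of degree $d$ on $\{-1,1\}^n$ can be learned from $O_d(\e^{-d-1}\log(n/\delta))$ queries, although they have of the order of $n^d$ coefficients. The logarithm is necessary \cite{EIS23}. Their proof thresholds the empirical Fourier coefficients and controls the error by the Bohnenblust--Hille inequality. That inequality has since been sharpened \cite{Iva26} and carried over to other product systems, see e.g.\ \cite{VZ24}.

A general convex body has no product structure and no distinguished basis in which bounded polynomials could be sparse. For $d\geq2$, the only general bound we know of is the $O_d(n^d)$ given by linear regression. Our main result says that nevertheless no convex body is harder than the cube.

\begin{theorem}\label{thm:poly}
For every $d\geq1$ there is $C_d<\infty$ with the following property. For all $K$ and $\mu$ as above and all $\e,\delta\in(0,1)$, the class $\ms{P}_d(K)$ can be learned with accuracy $\e$ and confidence $1-\delta$ from any number
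\[
N\geq C_d\Big(\frac{\log n}{\e}+\frac1{\e^{d}}+\log\frac1\delta\Big)
\]
of random queries.
\end{theorem}

For $d\geq2$, $n\geq1/\e$, small $\e$ and $\delta=1/3$, this is optimal up to the value of $C_d$ (Proposition \ref{prop:lb}). The logarithmic dependence on $n$ survives even without a bound on the degree.

\begin{theorem}\label{thm:lip}
There is a universal constant $C$ such that, for all $K$, $\mu$ and $\e,\delta\in(0,1)$, the class $\ms{L}(K)$ can be learned with accuracy $\e$ and confidence $1-\delta$ from any number $N\geq(2/\e)^{C/\e^4}\log(n/\delta)$ of random queries.
\end{theorem}

For $K=[0,1]^n$ with Lebesgue measure, an $O_\e(\log n)$ bound follows from Austin's version \cite{Aus16} of Friedgut's junta theorem \cite{Fri98}, since there are only $n$ coordinates to choose from. On a general body, dependence on a few unknown directions would not be enough, as a single direction already has $n-1$ degrees of freedom. Bizeul and Klartag \cite{BK25a} studied learning of \emph{Euclidean} Lipschitz functions under isotropic log-concave measures. That class is larger. It contains all linear functions of variance one, and so it requires $\Omega(n)$ queries.

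\subsection{The metric entropy of bounded multilinear forms}
After an affine map we may and do assume that $\mu$ is \emph{isotropic}: a random vector $X$ of law $\mu$ has mean zero and identity covariance. In particular $K\subseteq B$. We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor. Let $\ms{T}_d$ be the set of $d$-linear forms on $\R^n$ which are bounded by $1$ on $B^d$, so that $\ms{T}_1$ is the polar body $B^\circ$. Evaluating at independent copies of $X$ shows that $|T|\leq1$ for $T\in\ms{T}_d$. The following estimate replaces the Bohnenblust--Hille inequality.

\begin{theorem}\label{thm:ent}
For $\tau\in(0,1]$, every set $\ms{S}\subseteq\ms{T}_d$ which is $\tau$-separated with respect to $|\cdot|$ satisfies
\[
\log|\ms{S}|\leq C_d\big(\tau^{-2}\log n+\tau^{-2d}\big).
\]
\end{theorem}

The proof is an induction on $d$ with two main ingredients. The first is a basis-free inequality of Littlewood type: a bounded form, viewed as a matrix in a suitable way, correlates with a matrix of low rank (Proposition \ref{prop:flat}). The second says that describing the range of a linear map costs little more than describing one of its typical values (Lemma \ref{lem:tan}). This is what separates $\log n$ from $\tau^{-2d}$.

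We rely on two recent results, both of which we cite from preprints. The first is the solution of the Kannan--Lov\'asz--Simonovits conjecture (\cite[Theorem 1.1]{BKL26}, see also \cite{BaK26}). It gives a universal $\kappa\geq1$ such that every log-concave probability measure $\nu$ with covariance $\Sigma$ satisfies
\begin{equation}\label{eq:kls}
\Var_\nu\varphi\leq\kappa\int\ip{\Sigma\nabla\varphi}{\nabla\varphi}\,d\nu
\end{equation}
for all locally Lipschitz $\varphi$. The second is the Gaussian comparison theorem of Bizeul and Klartag \cite[Theorem 1.5]{BK25b}. Together with \eqref{eq:kls}, it shows that a standard Gaussian vector $G$ in $\R^n$ satisfies
\begin{equation}\label{eq:bk}
\E\|G\|\leq C\sqrt{\log n}\ \E\|X\|\leq C\sqrt{\log n}.
\end{equation}
The case $d=1$ of Theorem \ref{thm:ent} is immediate from \eqref{eq:bk} and Sudakov's inequality.

Section \ref{sec:2} contains the proofs of Theorems \ref{thm:ent}, \ref{thm:poly} and \ref{thm:lip}, in this order. Section \ref{sec:3} contains lower bounds and further remarks.

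\section{Proofs}\label{sec:2}

The letters $c,C$ denote positive constants which depend only on their subscripts and may change from line to line. We write $P_F$ for the orthogonal projection onto a subspace $F$, and set $P_F^\perp=I-P_F$ and $G_F=P_FG$. For a random vector $Y$, let $\|Y\|_p=(\E|Y|^p)^{1/p}$. We shall use the following standard facts.
\begin{itemize}
\item Sudakov's inequality and its dual \cite[\S3.3]{LT91}. A $t$-separated set $S$ satisfies $\log|S|\leq Ct^{-2}(\E\max_{\theta\in S}\ip G\theta)^2$. A subset $S$ of the Euclidean unit ball which is $t$-separated in a seminorm $p$ satisfies $\log|S|\leq Ct^{-2}(\E p(G))^2$.
\item Moment comparison \cite{CW01}. If $Y$ is a polynomial of degree at most $d$ in a log-concave random vector, then
\begin{equation}\label{eq:mom}
\|Y\|_4\leq C_d\|Y\|_2.
\end{equation}
By Minkowski's inequality, this extends to vector-valued $Y$.
\item A log-concave density on $\R$ with variance one is bounded by $1$ \cite{LV07}.
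\end{itemize}

\subsection{Mapping Gaussian space into $K$}

\begin{lemma}\label{lem:phi}
Let $c_0=1/(1+2\kappa)$. There is a map $\Phi:\R^n\to K$, $1$-Lipschitz for the Euclidean norm, whose Hermite expansion is $\Phi=\sum_{j\geq1}\Phi_j$ with $\Phi_1(y)=c_0y$.
\end{lemma}

\begin{proof}
Let $Z=X+G$ with $X,G$ independent, and let $b(z)=\E[X\mid Z=z]\in K$. The matrix $\nabla b(z)$ is the conditional covariance of $X$, so $0\preceq\nabla b\preceq I$ by the Brascamp--Lieb inequality. Put $A=\E\nabla b(Z)$. For a unit vector $u$, inequality \eqref{eq:kls} for the law of $Z$ gives
\[
1-\ip{Au}u=\Var\ip{b(Z)}u\leq2\kappa\,\E|\nabla b(Z)u|^2\leq2\kappa\ip{Au}u .
\]
Hence $S=c_0A^{-1}$ is a contraction (compare \cite{KO}). The map $\Phi(y)=\E\, b\big(X+Sy+(I-S^2)^{1/2}G\big)$ is $1$-Lipschitz and takes values in $K$. Its Gaussian mean is $0$, and the Gaussian mean of $\nabla\Phi$ is $AS=c_0I$.
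\end{proof}

For $|r|\leq1$, the map $U_r=\sum_jr^j\Phi_j$ takes values in $K$ by Mehler's formula. The Gaussian Poincar\'e inequality gives $\Var\ip{\Phi(G)}u\leq|u|^2$. Consequently, for every linear map $L$,
\begin{equation}\label{eq:U}
\|LU_r(G)\|_2\leq|r|\,|L|\qquad\text{and}\qquad\|L(U_r(G)-c_0rG)\|_2\leq r^2|L|.
\end{equation}
The next argument follows Pisier's estimate of the $K$-convexity constant \cite{Pis89}.

\begin{lemma}\label{lem:width}
For $t>0$, let $\|x\|_{(t)}=\max\{\ip x\theta:\theta\in B^\circ,\ |\theta|\leq t\}$. Every subspace $F$ satisfies $\E\|G_F\|_{(t)}\leq C\log(2+t^2\dim F)$. In particular, $\E\|G_F\|\leq C\log(2+\dim F)$.
\end{lemma}

\begin{proof}
Let $k=\dim F$ and $\Psi_j=\E[\Phi_j(G)\mid G_F]$. Then $\Psi_1=c_0G_F$ and $\sum_jr^j\Psi_j\in K$. The orthogonal sum $\sum_j\Psi_j$ is a centered $1$-Lipschitz function of $G_F$, so $\sum_j\|\Psi_j\|_2^2\leq k$ by the Gaussian Poincar\'e inequality. Bernstein's inequality for the polynomial $q(r)=\sum_{j\leq\ell}r^j\Psi_j$ yields
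\[
c_0\|G_F\|_{(t)}=\|q'(0)\|_{(t)}\leq2\ell\max_{|r|\leq1/2}\|q(r)\|_{(t)}\leq2\ell\Big(1+t\sum_{j>\ell}2^{-j}|\Psi_j|\Big).
\]
The right-hand side has mean at most $2\ell(1+2^{-\ell}t\sqrt k)$. Take $\ell=\lceil\log_2(2+t^2k)\rceil$. For the last assertion, note that $\|\cdot\|_{(1)}=\|\cdot\|$.
\end{proof}

\subsection{An inequality of Littlewood type}
For a $d$-linear form $T$ and a nonempty proper subset $I$ of $\{1,\dots,d\}$, let $T_I$ be $T$ viewed as a linear map from $(\R^n)^{\otimes I^c}$ to $(\R^n)^{\otimes I}$. Let $\sigma_k(M)$ be the $\ell_2$-norm of the $k$ largest singular values of a matrix $M$. This is a norm. The induction step below is modelled on the iterated noncommutative Khintchine inequality \cite{HP93}.

\begin{proposition}\label{prop:flat}
For $d\geq2$, $T\in\ms{T}_d$ and every integer $k\geq1$,
\[
|T|^2\leq C_d\Big(\max_I\sigma_k(T_I)^2+\frac1k\Big).
\]
\end{proposition}

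\begin{proof}
Let first $d=2$. Take a singular value decomposition $T=\sum_is_i\,u_i\otimes v_i$, and let $O$ be the orthogonal map with $Ou_i=v_i$. By \eqref{eq:U},
\[
1\geq\E\,T\big(\Phi(G),U_r(OG)\big)\geq(c_0^2r-r^2)\sum_is_i .
\]
With $r=c_0^2/2$ we get $\sum_is_i\leq4c_0^{-4}$, whence $\sum_{i>k}s_i^2\leq C/k$.

Assume the claim for $d$ and let $T\in\ms{T}_{d+1}$. Since $T(\cdot,X)\in\ms{T}_d$,
\begin{equation}\label{eq:ind}
|T|^2=\E|T(\cdot,X)|^2\leq C_d\Big(\sum_I\E\,\sigma_k\big(T(\cdot,X)_I\big)^2+\frac1k\Big).
\end{equation}
Fix $l\geq1$ and let $\sigma=\max_J\sigma_l(T_J)$. For a given $I$, write $M=T(\cdot,X)_I=\sum_iX_ia_i$. Both $\sum_ia_ia_i^*$ and $\sum_ia_i^*a_i$ are of the form $T_JT_J^*$. Let $P$ and $Q$ project onto their respective top $l$ eigenvectors. Put $b_i=(\mathrm{Id}-P)a_i(\mathrm{Id}-Q)$ and $R=\sum_iX_ib_i$. Then $\E|M-R|^2\leq2\sigma^2$. Moreover, $\sum_ib_ib_i^*$ and $\sum_ib_i^*b_i$ have operator norm at most $\sigma^2/l$ and trace at most $|T|^2$. Applying \eqref{eq:kls} to the entries of $RR^*$, we obtain
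\[
\E|RR^*|^2\leq\Big|\sum_ib_ib_i^*\Big|^2+4\kappa\Big|\sum_ib_i^*b_i\Big|^2\leq\frac{5\kappa\sigma^2|T|^2}l.
\]
As $\sigma_k(R)^2\leq\sqrt k\,|RR^*|$, it follows that
\[
\E\,\sigma_k(M)^2\leq4\sigma^2+2\sqrt{5\kappa k/l}\ \sigma|T|\leq C\sigma^2+\frac kl|T|^2.
\]
Insert this in \eqref{eq:ind} with $k=\lfloor l/(2^{d+1}C_d)\rfloor$ and absorb the last term. We get $|T|^2\leq C_{d+1}(\sigma^2+1/l)$. If $k=0$, this inequality holds because $|T|\leq1$.
\end{proof}

\subsection{Locating the range of a linear map}
We project a noisy value of the map onto a convex set. The derivative of this projection turns out to capture the whole range.

\begin{lemma}\label{lem:tan}
Let $r\in(0,\frac12]$ and $w\geq1$, and let $\ms{N}$ be a set of at most $e^w$ points in the unit ball of a Euclidean space $H$. Consider a finite indexed family of linear maps $L:\R^n\to H$, each satisfying
\[
|L|\leq1\qquad\text{and}\qquad\PP\{\dist(LU_r(G),\ms{N})>r^2\}\leq2r^2.
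\]
Then there is a subspace $E\subseteq H$ with $\dim E\leq Cwr^{-4}$ such that $|P_E^\perp L|\leq Cr^{1/4}$ for a proportion at least $\exp(-Cwr^{-4})$ of the family.
\end{lemma}

\begin{proof}
Let $D=(c_0r)^{-1}\mathrm{conv}(\ms{N}\cup\{0\})$ and let $\Pi$ be the nearest point projection onto $D$. If $G'$ is an independent standard Gaussian vector in $H$, then $\E\max_{v\in D}\ip{G'}v\leq W:=C\sqrt w/r$. The derivative $J=\nabla\Pi$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Let $E(z)$ be spanned by the eigenvectors of $J(z)$ with eigenvalue at least $\frac12$. Then $\dim E(z)\leq2\tr J(z)$ and $P_{E(z)}^\perp\preceq2(I-J(z))$.

Fix $L$. We use \eqref{eq:U} outside the exceptional event of the hypothesis, and the fact that $0\in D$ on it. This gives
\[
\|\dist(LG,D)\|_2\leq2r/c_0+(2r^2)^{1/4}\|LG\|_4\leq C\sqrt r.
\]
Put $s=r/W$, $Z=LG+sG'$ and $\theta=\Pi(LG)$. By the variational characterization of $\Pi$,
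\[
\E|\Pi(\theta+sG')-\theta|^2\leq\E\ip{sG'}{\Pi(\theta+sG')-\theta}\leq sW=r.
\]
Since $\Pi$ is a contraction, $\|\Pi(Z)-LG\|_2\leq C\sqrt r$. Gaussian integration by parts, first in $G$ and then in $G'$, gives
\begin{align*}
\E\tr\big(L^*(I-J(Z))L\big)&=\E\ip{LG}{LG-\Pi(Z)}\leq C\sqrt r,\\
\E\tr J(Z)&=s^{-1}\E\ip{G'}{\Pi(Z)}\leq W^2/r.
\end{align*}
Let $A_L$ be the set of $z$ with $\dim E(z)\leq12W^2/r$ and $|P_{E(z)}^\perp L|^2\leq12C\sqrt r$. By Markov's inequality, with probability at least $\frac12$ we have both $Z\in A_L$ and $|LG|^2\leq6$. Thus some $v$ with $|v|^2\leq6$ satisfies $\PP\{v+sG'\in A_L\}\geq\frac12$. By the Cauchy--Schwarz inequality,
\[
\PP\{sG'\in A_L\}\geq\tfrac14e^{-|v|^2/s^2}\geq\exp(-Cwr^{-4}).
\]
Averaging over $L$, we find a point $z$ lying in this proportion of the sets $A_L$. Take $E=E(z)$.
\end{proof}

\subsection{Bounded polynomials}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
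For a subspace $F\subseteq\R^n$, put $\lambda(F)=1+(\E\|G_F\|)^2$ and
\[
\ms{T}_d(F,a)=\{T\in\ms{T}_d:\dist(T,F^{\otimes d})\leq a\}.
\]
This set is convex and symmetric. We prove by induction on $d$ that there is $\eta_d>0$ such that, for all $F$ and $\tau\in(0,1]$, every $\tau$-separated set $\ms{S}\subseteq\ms{T}_d(F,\eta_d\tau)$ satisfies
\begin{equation}\label{eq:goal}
\log|\ms{S}|\leq C_d\big(m\lambda(F)+m^d\big),\qquad\text{where } m=\tau^{-2}.
\end{equation}
By \eqref{eq:bk}, the theorem is the case $F=\R^n$. For $d=1$, take $\eta_1=\frac14$ and apply Sudakov's inequality to $P_F\ms{S}$.

Let $d\geq2$. It suffices to treat sets $\ms{S}$ with $|T|\leq2\tau$ for all $T\in\ms{S}$. Indeed, in general set $\ms{S}_0=\ms{S}$ and let $\ms{S}_{j+1}$ be a maximal $2^{j+1}\tau$-separated subset of $\ms{S}_j$. Consider the points of $\ms{S}_j$ within $2^{j+1}\tau$ of a given $T_0\in\ms{S}_{j+1}$. The map $T\mapsto(T-T_0)/2$ sends them to a set of the special kind, at scale $2^{j-1}\tau$. After halving $\eta_d$, the resulting bounds on $\log(|\ms{S}_j|/|\ms{S}_{j+1}|)$ sum geometrically to \eqref{eq:goal}.

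\smallskip
\noindent\emph{Step 1: locating the slices.} Fix $\beta\in(0,1)$, to be chosen in terms of $d$. For an index $i$ and $T\in\ms{S}$, let $T(\cdot,x)$ denote $T$ with $x$ in the $i$-th slot, and put $Lx=T(\cdot,x)/(2\tau)$. By \eqref{eq:U} and Chebyshev's inequality, with probability at least $1-2r^2$ the form $T(\cdot,U_r(G))$ has norm at most $2\tau$ and lies in $\ms{T}_{d-1}(F,\eta_d\tau)$. Take $\eta_d=2r^2\eta_{d-1}$. By induction, the set of such forms has a $2r^2\tau$-net whose cardinality has logarithm at most $C_{d,r}(m\lambda(F)+m^{d-1})$.

We apply Lemma \ref{lem:tan} successively for $i=1,\dots,d$, with $r$ small in terms of $\beta$. Setting
\[
h=C_{d,\beta}\big(m\lambda(F)+m^{d-1}\big),
\]
we obtain a subset $\ms{S}'$ with $|\ms{S}'|\geq e^{-h}|\ms{S}|$ and subspaces $E_i\subseteq(\R^n)^{\otimes\{i\}^c}$ of dimension at most $h$, such that
\begin{equation}\label{eq:loc}
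\dist(T,E_i\otimes\R^n)\leq\beta\tau\qquad\text{for all } T\in\ms{S}' \text{ and all } i.
\end{equation}
Here the factor $\R^n$ occupies the $i$-th slot. It remains to bound $|\ms{S}'|$.

\smallskip
\noindent\emph{Step 2: the case $d=2$.} Take $\beta=\frac1{16}$. We shrink $E=E_1$ as follows. Suppose that $\dim E=tm$ with $t\geq t_0$, where $t_0$ is a large universal constant. Apply Lemma \ref{lem:tan} with $H=E$ and $r=t^{-1/20}$ to the maps $P_EL$, where $L$ is as in Step 1. For $\ms{N}$ take an $r^2$-net of
\[
(2\tau)^{-1}P_E\{\theta\in B^\circ:|\theta|\leq2\tau\}.
\]
By Lemma \ref{lem:width} and Sudakov's inequality we may take $w=Cmr^{-4}\log^2t$, so that $Cwr^{-4}\leq tm/2$. We thus pass to a subspace of at most half the dimension, keep a proportion $e^{-tm/2}$ of the forms, and increase the error in \eqref{eq:loc} by at most $Ct^{-1/80}\tau$.

Repeat this until $t<t_0$. Since $t$ at least halves each time, we keep a proportion at least $e^{-h}$ overall, and the added errors sum to at most $Ct_0^{-1/80}\tau\leq\beta\tau$. Now treat $E_2$ in the same way. The remaining forms lie within $4\beta\tau=\tau/4$ of a space of dimension at most $t_0^2m^2$. By comparing volumes, there are at most $9^{t_0^2m^2}$ of them. This proves \eqref{eq:goal} for $d=2$.

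\smallskip
\noindent\emph{Step 3: dimension reduction for $d\geq3$.} For each $i$ choose $j\neq i$, and let $\rho_i$ be the partial trace of $P_{E_j}$ onto the $i$-th slot. This is a positive operator on $\R^n$ of trace at most $h$. Let $F'$ be spanned by the eigenvectors of $\rho_1,\dots,\rho_d$ with eigenvalue at least $\beta^2/h$. Then $\dim F'\leq dh^2/\beta^2$.

Let $T\in\ms{S}'$, and let $T^i$ and $T^j$ be its projections onto $E_i\otimes\R^n$ and $E_j\otimes\R^n$. Let $Q_i$ be $P_{F'}^\perp$ acting in the $i$-th slot. Since $\dim E_i\leq h$, the tensor $Q_iT^i$ is fixed by an orthogonal projection $P$ in the $i$-th slot which has rank at most $h$ and range orthogonal to $F'$. We have $\|PP_{E_j}\|_{\mathrm{op}}^2\leq\tr(P\rho_i)\leq\beta^2$. Hence, by \eqref{eq:loc},
\[
|Q_iT|^2\leq\ip{Q_iT^i}{T^j}+4\beta\tau^2\leq8\beta\tau^2.
\]
Summing over $i$ shows that $\ms{S}'\subseteq\ms{T}_d(F',\sqrt{8d\beta}\,\tau)$.

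\smallskip
\noindent\emph{Step 4: counting for $d\geq3$.} Let $T$ be half the difference of two distinct elements of $\ms{S}'$, so that $\tau/2\leq|T|\leq2\tau$. By Proposition \ref{prop:flat}, there are $k\leq C_dm$ and $\gamma=\gamma_d\in(0,1)$ with the following property. For some $I$, the best rank-$k$ approximation $M_0=MQ$ of $M=T_I$ satisfies $|M_0|^2\geq5\gamma|M|^2$. Here $Q$ is an orthogonal projection of rank at most $k$. We recover $M_0$ by sampling, in the spirit of \cite{FKV04}.

For $j<d$, induction provides a $(\gamma\tau/4)$-net $\ms{N}_j\ni0$ of $\ms{T}_j(F',\eta_j\gamma\tau/4)$ with $\log|\ms{N}_j|\leq C_d(m\lambda(F')+m^{d-1})$. Let $j=|I|$, and let $\xi$ be the tensor product of $d-j$ independent copies of $X$. The coordinates of $\xi$ are orthonormal in $L_2$, and $M\xi\in\ms{T}_j$. By Step 3, $M\xi$ lies in $\ms{T}_j(F',\eta_j\gamma\tau/4)$ except with probability $C_d\beta$. Let $Y$ be a point of $\ms{N}_j$ nearest to $M\xi$. Then $|Y|\leq2|M\xi|$, and by \eqref{eq:mom}
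\[
\|Y-M\xi\|_2\leq\gamma\tau/4+C_d\beta^{1/4}|M|\leq\gamma|M|,
\]
provided that $\beta$ is small enough. This fixes $\beta$.

Bessel's inequality gives $|\E[Y\otimes Q\xi]-M_0|\leq\gamma|M|$, and \eqref{eq:mom} gives $\E|Y|^2|Q\xi|^2\leq C_dk|M|^2$. So, for $q=\lceil C_dm\rceil$, some average of $q$ realizations of $Y\otimes Q\xi$ is within $2\gamma|M|$ of $M_0$. Thus $|P_V^\perp M_0|\leq2\gamma|M|$ for a space $V$ spanned by $q$ elements of $\ms{N}_j$. Symmetrically, $|M_0P_{V'}^\perp|\leq2\gamma|M|$ for a space $V'$ spanned by $q$ elements of $\ms{N}_{d-j}$. Therefore
\[
|M|\,|P_VMP_{V'}|\geq\ip M{P_VM_0P_{V'}}\geq|M_0|^2-4\gamma|M|^2\geq\gamma|M|^2.
\]

Define the seminorm $p(S)=\max|P_VS_IP_{V'}|$, the maximum being over all $I$ and all spaces $V,V'$ of this form. We have shown that $\ms{S}'$ is $\gamma\tau$-separated in $p$. By Gaussian concentration, a standard Gaussian tensor $\mathbf{G}$ satisfies $(\E p(\mathbf{G}))^2\leq C_d(q^2+q\max_j\log|\ms{N}_j|)$. The dual Sudakov inequality and Lemma \ref{lem:width} now give
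\[
\log|\ms{S}'|\leq C_d\big(m^2\lambda(F')+m^d\big)\leq C_d\big(m^2\log^2h+m^d\big).
\]
Finally, $m^2\log^2h\leq m^3+m\log^4h\leq C_d(m^3+m\lambda(F))$. As $d\geq3$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $f\in\ms{P}_d(K)$. Markov's polynomial inequality on a segment gives $|\ip{\nabla f(x)}{y-x}|\leq2d^2$ for $x,y\in K$. Hence $|\partial_vf|\leq4d^2$ on $K$ for every $v\in B$. Iterating, we see that $D_jf:=\E\nabla^jf(X)$ lies in $(4d^2)^j\ms{T}_j$, where $\ms{T}_0=[-1,1]$. On the other hand, repeated use of \eqref{eq:kls} shows that every polynomial $g$ of degree at most $d$ satisfies
\[
\|g\|_{L_2(\mu)}^2\leq\sum_{j=0}^d\kappa^j|D_jg|^2.
\]
By Theorem \ref{thm:ent}, for each $t\in(0,1)$ the class $\ms{P}_d(K)$ therefore has a $\sqrt t$-net $\ms{N}$ in $L_2(\mu)$ with $\log|\ms{N}|\leq C_d(t^{-1}\log n+t^{-d})$.

By \eqref{eq:mom} and the Paley--Zygmund inequality, there is $p_d>0$ such that $\mu\{|g|\geq\frac12\|g\|_{L_2(\mu)}\}\geq p_d$ for all such $g$. Take $t=p_d\e/16$, and output an $h\in\ms{N}$ which minimizes the number of queries at which $|h-f|\geq\sqrt\e/2$. For the element of $\ms{N}$ nearest to $f$, this event has probability at most $p_d/4$. For any $h$ with $\|h-f\|_{L_2(\mu)}^2\geq\e$, it has probability at least $p_d$. By Hoeffding's inequality and a union bound, $C_d\log(2|\ms{N}|/\delta)$ queries suffice.
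\end{proof}

\subsection{Lipschitz functions}
Call a map $V$ from $\R^n$ to a Euclidean space \emph{$\Lambda$-Lipschitz} if $|V(x)-V(y)|\leq\Lambda\|x-y\|$. We write $\|V\|_2$ for $\|V(X)\|_2$. Functions in $\ms{L}(K)$ are extended to $1$-Lipschitz functions $\R^n\to[-1,1]$.

Our substitute for hypercontractivity on the cube comes from K\"ahler--Einstein metrics. Their use in convexity, including a gradient bound like \eqref{eq:grad}, is due to Klartag \cite{Kla14} and Kolesnikov \cite{Kol14}.

\begin{proposition}\label{prop:max}
Let $V$ be $\Lambda$-Lipschitz and let $\Theta$ be a set of at most $e^w$ vectors of length at most one, where $w\geq2$. Then, for every $s>0$,
\[
\Big\|\max_{\theta\in\Theta}|\ip V\theta|\Big\|_2\leq\frac{2\Lambda}{\sqrt s}+e\,w^s\max_{\theta\in\Theta}\|\ip V\theta\|_2.
\]
\end{proposition}

\begin{proof}
We may assume that $V$ is smooth. Let the density of $\mu$ be proportional to $e^{-u}$ with $u\geq0$. The uniform measures on the convex sets $\{(x,y)\in K\times\R^j:|y|\leq1-u(x)/j\}$ have marginals converging to $\mu$ as $j\to\infty$. We approximate these sets from inside and regard $V$ as independent of $y$. It then suffices to treat the uniform measure on a simple polytope $P$ with rational vertices, assuming that $|\nabla V(x)(y-z)|\leq\Lambda$ for all $x,y,z\in P$. Translate $P$ to have barycenter $0$.

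By \cite[Corollary 1.5]{Leg16}, $P$ is the moment polytope of a compact toric K\"ahler--Einstein orbifold $M$, whose Einstein constant is positive. Scale the metric so that $\mathrm{Ric}=1$. The moment map $\pi:M\to P$ pushes the normalized volume to the uniform measure. Its coordinates are Killing potentials of mean zero, so $\Delta\pi=-2\pi$ (Matsushima's identity).

Fix $x\in P$ and put $\varphi=\nabla V(x)\pi$, so that $|\varphi|\leq\Lambda$ and $\Delta\varphi=-2\varphi$. Bochner's formula gives $\frac12\Delta|\nabla\varphi|^2\geq-|\nabla\varphi|^2$. Also $\frac12\Delta|\varphi|^2=|\nabla\varphi|^2-2|\varphi|^2$. Thus $\Xi=|\nabla\varphi|^2+2|\varphi|^2$ satisfies $\frac12\Delta\Xi\geq\Xi-6\Lambda^2$. Evaluating at a maximum point, in an orbifold chart, we get $\Xi\leq6\Lambda^2$. Since $x$ was arbitrary,
\begin{equation}\label{eq:grad}
|\nabla(V\circ\pi)|^2\leq6\Lambda^2.
\end{equation}
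Write $V\circ\pi=V_0+V_1$, where $V_0$ is the spectral projection onto the eigenvalues of $-\Delta$ in $[0,2s]$. By \eqref{eq:grad}, $\|V_1\|_2^2\leq3\Lambda^2/s$. The Bakry--\'Emery theorem gives $\|e^{t\Delta}\|_{2\to w}\leq1$ for $e^{2t}=w-1$; see \cite{BGL14}, and \cite{GKMS18} for curvature bounds on orbifolds. Hence $\|\ip{V_0}\theta\|_w\leq w^s\|\ip V\theta\|_2$. It remains to use $\|\max_\theta|\ip{V_0}\theta|\|_2\leq|\Theta|^{1/w}\max_\theta\|\ip{V_0}\theta\|_w$.
\end{proof}

We will use the proposition in the following form. Suppose that $\E[V\otimes V]\preceq\sigma I$ on a subspace $F$, and that $Y$ is an $F$-valued map with at most $e^w$ values. With the convention $0/|0|=0$, we have $|P_FV|\leq\ip V{Y/|Y|}+2|P_FV-Y|$. Therefore
\begin{equation}\label{eq:use}
\|P_FV\|_2\leq2\|P_FV-Y\|_2+2\Lambda/\sqrt s+e\,w^s\sqrt\sigma.
\end{equation}

Fix $\eta\in(0,\frac12)$. Put $a=C_1\eta^{-6}\log(1/\eta)$ with $C_1$ large, and $k=e^a$. Let $\ms{E}$ be the family of subspaces spanned by at most $k$ points of a fixed $(\eta/k)$-net of $B^\circ$. By Theorem \ref{thm:ent} with $d=1$, we may assume that
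\begin{equation}\label{eq:E}
\log|\ms{E}|\leq Ck^3\eta^{-2}\log n.
\end{equation}

\begin{lemma}\label{lem:grad}
For every $f\in\ms{L}(K)$ there are $E\in\ms{E}$ and a smooth $1$-Lipschitz function $g$ such that $|f-g|\leq2\eta$ and $\|P_E^\perp\nabla g\|_2\leq C\eta$.
\end{lemma}

\begin{proof}
After changing $f$ by at most $\eta$, we may assume that it is smooth. Let $\ell=\lceil\eta^{-2}\rceil$ and $S=\ell^{-1/2}(X^1+\dots+X^\ell)$, where the $X^i$ are independent copies of $X$. Put
\[
g(x)=\E f(x+S/\ell),\qquad V'(x)=\ell\,\E[f(x+S/\ell)S].
\]
As $\|S/\ell\|\leq\eta$, we have $|f-g|\leq\eta$. By Bessel's inequality, $V'$ is $\ell$-Lipschitz.

To compare $V'$ with $\nabla g$, we use a Stein kernel as in \cite{CFP19}. Let $u$ be a unit vector. By \eqref{eq:kls} and the Riesz representation theorem, there is a vector field $\zeta$ with $\|\zeta\|_2^2\leq\kappa$ and $\E[\varphi(X)\ip Xu]=\E\ip{\nabla\varphi(X)}{\zeta(X)}$ for all smooth $\varphi$. Linear $\varphi$ show that $\E\zeta(X)=u$. Since $|\nabla f|\leq1$,
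\[
\ip{V'(x)-\nabla g(x)}u=\E\Big\langle\nabla f(x+S/\ell),\ \frac1\ell\sum_i\zeta(X^i)-u\Big\rangle\leq\sqrt{\kappa/\ell}.
\]
Let $V$ be the nearest point projection of $V'$ onto $B^\circ$. Then $V$ is $\ell$-Lipschitz, and $|V-\nabla g|\leq C\eta$ because $\nabla g\in B^\circ$.

The matrix $\Gamma=\E[V\otimes V]$ has trace at most $1$. For $j\geq0$, let $a_j=2^ja$ and let $F_j$ be the spectral subspace of $\Gamma$ for $[e^{-2a_j},e^{-a_j})$. Since $\dim F_j\leq e^{2a_j}$, Lemma \ref{lem:width} and Sudakov's inequality give an $a_j^{-1}$-net of $P_{F_j}B^\circ$ with at most $\exp(a_j^5)$ points. Apply \eqref{eq:use} with $w=a_j^5$, $s=a_j/(20\log a_j)$ and $\sigma=e^{-a_j}$. We obtain
\[
\sum_j\|P_{F_j}V\|_2\leq C\ell\sum_j\sqrt{(\log a_j)/a_j}\leq C\eta.
\]
There are at most $k$ orthonormal eigenvectors $u$ with eigenvalue $\lambda\geq1/k$. Each satisfies $u=\lambda^{-1}\E[\ip VuV]\in\sqrt kB^\circ$. Hence some $E\in\ms{E}$ is within $\eta/\sqrt k$ of each of them, and so within $\eta$ of every point in the unit ball of their span. Thus $\|P_E^\perp V\|_2\leq C\eta$.
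\end{proof}

Conditioning on $P_EX$ can greatly increase the variance of $X$ in other directions, so \eqref{eq:kls} cannot simply be applied on the fibres. We use an adaptive partition instead.

\begin{lemma}\label{lem:part}
Let $D=\lceil k\eta^{-4}\rceil$. For every $E\in\ms{E}$ there is a partition $\ms{A}_E$ of $K$ into at most $2^D$ cells such that every smooth $1$-Lipschitz function $g$ satisfies
\[
\|g-\E[g\mid\ms{A}_E]\|_2\leq C\big(\eta+\|P_E^\perp\nabla g\|_2\big).
\]
\end{lemma}

\begin{proof}
Let $W=\eta^{-2}P_E+P_E^\perp$. For a convex cell $A$, let $\Sigma_A$ be the covariance of $\mu$ conditioned on $A$, and set
\[
\Psi(A)=\tr(W\Sigma_A)-\log\det(W\Sigma_A)-n\geq0.
\]
Note that $\Psi(K)\leq k\eta^{-2}$. Call $A$ \emph{good} if $\Sigma_A\preceq C_2W^{-1}$, where $C_2$ is a large constant. If $A$ is bad, then $\ip{W^{1/2}X}u$ has conditional variance greater than $C_2$ for some unit vector $u$. Cut $A$ into halves $A_\pm$ at the median of this functional. Their barycenters differ from that of $A$ by $\pm b$, where $\ip{W^{1/2}b}u\geq\sqrt{C_2}/4$ by the bound on log-concave densities. So the cut decreases $\tr(W\Sigma)$ on average by $|W^{1/2}b|^2\geq C_2/16$.

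To estimate the change of $\log\det\Sigma$, pass to coordinates in which the conditioned vector $X$ is isotropic, and let $\chi=\pm1$ on $A_\pm$. Then $\Sigma_{A_\pm}=I\pm H-b\otimes b$, where $|b|\leq1$ and $H=\E[\chi\, X\otimes X]$. By \eqref{eq:kls},
\[
|H|^2=\E[\chi\ip{HX}X]\leq2\sqrt\kappa\,|H|.
\]
All one-dimensional marginals on $A_\pm$ have density at most $2$, so $\Sigma_{A_\pm}\succeq I/48$. For $t\geq\frac1{48}$ we have $\log t\geq t-1-48(t-1)^2$. Hence the average of $\log\det\Sigma_{A_\pm}$ is at least $-1-48(2\sqrt\kappa+1)^2$. For $C_2$ large, the cut therefore decreases $\Psi$ on average by at least $1$.

Start from $K$ and cut all bad cells in each of $D$ rounds. The measure of the union of the bad cells is nonincreasing, and its sum over the rounds is at most $\Psi(K)$. So at the end it is at most $\eta^2$. On a bad cell, $g$ has variance at most $1$. On a good cell, \eqref{eq:kls} bounds the variance by the conditional mean of $\kappa C_2(\eta^2+|P_E^\perp\nabla g|^2)$.
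\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
By Lemmas \ref{lem:grad} and \ref{lem:part}, $\ms{L}(K)$ is the union over $E\in\ms{E}$ of the sets
\[
\ms{L}_E=\{f\in\ms{L}(K):\|f-\E[f\mid\ms{A}_E]\|_2\leq C\eta\}.
\]
Let $f_1,\dots,f_M\in\ms{L}_E$ be $C_3\eta$-separated in $L_2(\mu)$, with $C_3$ large. The map $V=M^{-1/2}(f_1,\dots,f_M)$ is $1$-Lipschitz and $|V|\leq1$. Put $s=\eta^{-2}$ and $\sigma=\eta^2D^{-2s}$, and let $F$ be the spectral subspace of $\E[V\otimes V]$ for $[0,\sigma)$. Applying \eqref{eq:use} with $Y=P_F\E[V\mid\ms{A}_E]$ and $w=D$, we get $\|P_FV\|_2\leq C\eta$.

The coordinates of $P_F^\perp V$ span a subspace $H$ of $L_2(\mu)$ of dimension at most $1/\sigma$, and $\frac1M\sum_i\dist(f_i,H)^2\leq C\eta^2$. So at least half of the $f_i$ are within $C\eta$ of $H$. Their projections are $\eta$-separated points in the unit ball of $H$, whence $M\leq2(3/\eta)^{1/\sigma}$. Moreover, $\log(1/\sigma)\leq C\eta^{-8}\log(1/\eta)$.

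Take $\eta=c\sqrt\e$. In view of \eqref{eq:E}, the class $\ms{L}(K)$ has a $(\sqrt\e/2)$-net $\ms{N}$ with
\[
\log|\ms{N}|\leq(2/\e)^{C/\e^3}\log n+(2/\e)^{C/\e^4}.
\]
Output an element of $\ms{N}$ with least empirical squared error. By Hoeffding's inequality, $C\e^{-2}\log(2|\ms{N}|/\delta)$ queries suffice.
\end{proof}

\section{Concluding remarks}\label{sec:3}

\noindent{\bf 1.} A real-valued query can carry arbitrarily many bits, so large entropy does not by itself imply a lower bound for learning. Theorem \ref{thm:poly} is nevertheless sharp.

\begin{proposition}\label{prop:lb}
Let $\mu$ be uniform on $K=[-1,1]^n$, and let $\e\leq c_d$ and $n\geq1/\e$. If $\ms{P}_d(K)$ can be learned with accuracy $\e$ and confidence $\frac23$ from $N$ random queries, then $N\geq c_d(\e^{-1}\log(\e n)+\e^{-d})$. For $d\geq2$, this is of order $\e^{-1}\log n+\e^{-d}$.
\end{proposition}

\begin{proof}
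We choose $f$ at random, so the learner may be assumed deterministic.

For the second term, let $m=\lfloor c_d'/\e\rfloor$ and $M=\binom md$. Put $f=c(mM)^{-1/2}\sum_Sg_S\prod_{i\in S}x_i$, where $S$ runs over the $d$-subsets of $\{1,\dots,m\}$ and the $g_S$ are independent standard Gaussians. A union bound over $\{-1,1\}^m$ shows that $f\in\ms{P}_d(K)$ with probability at least $0.9$. Given $N\leq M/2$ queries, $(g_S)$ is a shifted standard Gaussian vector on an affine subspace of dimension at least $M/2$. So, with probability at least $0.9$, the squared error is at least $c^23^{-d}/(4m)$. This exceeds $\e$ if $c_d'$ is small, and thus $N>M/2$.

For the first term we use a transversality argument, as in \cite{PS96}. Let $m=\lfloor c/\e\rfloor$ with $c$ small, and take $m$ disjoint blocks of $q=\lfloor n/m\rfloor$ coordinates. In block $b$, choose independent uniform indices $i(b,1),i(b,2),\dots$, and let
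\[
f(x)=\ip\theta x,\qquad\theta=\frac3m\sum_{b=1}^m\sum_{j\geq1}4^{-j}e_{i(b,j)}.
\]
A successful learner estimates $\theta$ within $\sqrt{3\e}$. Taking the largest coordinate in each block, it then guesses at least half of the entries of $\iota=(i(b,1))_b$. The vector $Y\in\R^N$ of answers satisfies $|Y|^2\leq N/m$ with probability at least $\frac23$, and this ball has volume at most $(C/\sqrt m)^N$. Given the query points, let $A_\iota$ be the set of points of this ball at which the guess is at least half correct for $\iota$. Then
\[
\PP\{Y\in A_\iota\}\geq\tfrac13\qquad\text{and}\qquad\E\,\mathrm{vol}(A_\iota)\leq2^mq^{-m/2}(C/\sqrt m)^N.
\]

Let $\theta'$ be an independent copy of $\theta$ given $\iota$, with answers $Y'$ at the same points. Let $j\geq2$ be the first position by which the two index sequences have differed in at least half of the blocks. Each value of $j$ has probability at most $2^mq^{-(j-2)m/2}$, and it forces $|\theta-\theta'|\geq4^{-j}/\sqrt m$. We may assume that $2\cdot4^N\leq q^{m/2}$, as otherwise we are done. Averaged over the query points, $Y-Y'$ then has density at most
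\[
\sum_{j\geq2}2^mq^{-(j-2)m/2}(C4^j\sqrt m)^N\leq2^{m+1}(16C\sqrt m)^N.
\]
Let $\nu$ be the law of $Y$ given $\iota$ and the query points. Convolving with an approximate identity shows that $\nu$ has almost surely a density in $L_2$, and that $\E\|\nu\|_{L_2}^2$ obeys the same bound. By the Cauchy--Schwarz inequality,
\[
\tfrac19\leq\E\|\nu\|_{L_2}^2\cdot\E\,\mathrm{vol}(A_\iota)\leq C^{N+m}q^{-m/2}.
\]
Since $q$ exceeds a large constant, $N\geq c\,m\log q$.
\end{proof}

\noindent{\bf 2.} In Theorem \ref{thm:lip}, exponential dependence on a power of $1/\e$ is necessary. On $[-1,1]^n$, give the function $\frac12\min_{i\leq m}|x_i|$ an independent random sign on each orthant of the first $m$ coordinates. The result lies in $\ms{L}(K)$. After $2^{m-1}$ queries, at least half of the orthants are unseen. Reversing their signs moves the function by at least $1/(m+2)$ in $L_2$. Hence $\exp(c/\sqrt\e)$ queries are needed for small $\e$ and large $n$. We do not know the correct power of $\e$.

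Log-concavity cannot be dropped from Theorem \ref{thm:lip} either, because every function from the vertices of the cube to $\{\pm\frac12\}$ is $1$-Lipschitz.

\medskip

\noindent{\bf 3.} For fixed $d$, our argument recovers the logarithmic bound of \cite{EI22}. The multilinear extension of a function $\{-1,1\}^n\to[-1,1]$ of degree $d$ lies in $\ms{P}_d([-1,1]^n)$, and the two $L_2$-norms of such polynomials differ by a factor of at most $3^{d/2}$. In the selection step, Bonami's inequality replaces \eqref{eq:mom}. We have not tried to optimize $C_d$.

\end{document}
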